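# Time-Invariant Consensus with Limited Information Can Require a Centralized Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the consensus problem of Zhu, Lin, Liu and Morse, each agent receives only a linear function of each neighbor's state. On a directed cycle, an agent can choose its update rule from its own incoming matrix. This paper shows that on other graphs the choice can require knowledge of every matrix in the network. The lower bounds hold for all continuous, time-invariant rules with finite-dimensional memory which are driven by relative signals and which, from every initial state, reach a consensus with ultimately bounded memory. They concern minimal networks, in which the fewest possible scalars are transmitted and no agent receives more scalars than its state has entries. On an irreducible minimal network with a leader, a consensus can be guaranteed for almost all matrices if and only if some follower may read all of them. For an explicit strongly connected network of $m$ agents with degree three and diameter $m/4+1$, the distance out to which the matrices must be known is exactly $m/4-1$. The bounds fail if time-varying rules are admitted.

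## I. Introduction

Much of the appeal of consensus algorithms lies in how little they ask of a designer. If each agent repeatedly averages its state with those of its neighbors, the agents reach a consensus on any strongly connected graph [2]. No agent needs to know anything about the rest of the network in order to select this rule.

Zhu, Lin, Liu and Morse [1] introduced a version of the problem in which states are only partly transmitted. There are $m>1$ agents, with labels in $\mathbf m=\{1,\ldots,m\}$ and states $x_i\in\mathbb R^n$. A directed graph $\mathbb N$ has an arc $(j,i)$ whenever $j$ belongs to the neighbor set $\mathcal N_i$ of agent $i$. Along this arc, agent $i$ receives $s_{ji}=C_{ji}x_j$, where the matrix $C_{ji}$ is known at both ends. The system is *well-configured* if the equations $C_{ji}x_i=C_{ji}x_j$ force all states to be equal.

For directed cycles, [1] gives a time-invariant algorithm which works on every well-configured system and in which each agent uses only its incoming matrix. It also shows that the obvious extension to other graphs fails, and asks how to treat arbitrary strongly connected graphs.

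The purpose of this paper is to show that no locally chosen time-invariant algorithm can do so, even on systems for which such an algorithm can be chosen centrally. The rules considered are continuous functions of the relative signals $C_{ji}(x_i-x_j)$ and of a memory of any finite dimension. They must work from every initial state and keep the memory ultimately bounded. Each agent knows the whole graph, and may compute its rule in any way from the matrices it reads. There are two main results.

- Theorem 1 concerns irreducible minimal systems, defined in Sections II and IV. To succeed for almost all matrices, either one agent must read every matrix, or the agents receiving fewer than $n$ scalars must do so between them. There are at most $n$ such agents. Conversely, one fully informed agent, other than a leader, suffices.
- Theorem 2 concerns a strongly connected graph of degree three, with $n=2$ and matrix entries in $\{0,\frac12,1,2\}$. The agents must learn the matrices out to distance $m/4-1$, and this is enough. If each reads $o(\sqrt m)$ matrices, they fail on asymptotically at least half of the systems in the family.

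Classical decentralized control [4], [5] assumes a central designer, and [6, Remark 1] suggests, without proof, that this assumption can hardly be avoided. Design with limited model information was formalized in [7], [8] for fully actuated plants under state feedback. There a local design stabilizes the plant, and the question is how much performance it loses. The closest earlier idea is due to Belabbas [9], who obstructs the robust stabilization of a four-agent formation by a sign change which no agent can detect. More recently, a particular directed formation controller was shown to be unstable on a wheel graph [10]. In contrast, the bounds below hold for networks of unbounded size and determine how much knowledge is needed. With a leader, they apply even when each follower lacks just one matrix.

## II. Minimal Systems and Their Designs

Let $r_{ji}\ge1$ be the number of rows of $C_{ji}$. The graph $\mathbb N$, the dimension $n$ and the numbers $r_{ji}$ form a *pattern*. A choice $C$ of all the matrices is a *weighting* of the pattern. The weightings form a Euclidean space, and "almost every" refers to its Lebesgue measure. A prime denotes transposition.

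Agent $i$ can form the vector
$$y_i=\operatorname{column}\{C_{ji}x_i-s_{ji}:j\in\mathcal N_i\}\in\mathbb R^{r_i},\qquad r_i=\sum_{j\in\mathcal N_i}r_{ji}.$$
Stacking these vectors gives $y=Rx$. The weighting is well-configured just when the kernel of $R$ is the $n$-dimensional consensus subspace, which requires $\sum_i r_i\ge n(m-1)$. A pattern is called *minimal* if
$$\sum_{i\in\mathbf m}r_i=n(m-1)\qquad\text{and}\qquad r_i\le n,\quad i\in\mathbf m. \tag{1}$$

Given the equality in (1), the inequalities are necessary for linear time-invariant control. If one fails, every block diagonal $B$ with $n\times r_i$ blocks has rank less than $n(m-1)$. Then $1$ is an eigenvalue of $I-RB$ for all such $B$, so it is a fixed eigenvalue in the sense of [4].

For a minimal pattern, let $\mathcal D=\{i:r_i<n\}$, and label the agents so that $\mathcal D=\{1,\ldots,\kappa\}$. Since $\sum_i(n-r_i)=n$, we have $1\le\kappa\le n$. If $\kappa=1$, agent $1$ receives nothing. It is then called the *leader*, and the other agents are *followers*.

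Each agent outside $\mathcal D$ is called a *party*. If $\kappa\ge2$, the set $\mathcal D$ counts as one further party. A leader belongs to no party.

Deleting the first block column of $R$ leaves a square matrix $\hat R$. Put
$$\Phi(C)=\det\hat R .$$
The weighting $C$ is well-configured if and only if $\Phi(C)\ne0$.

A *rule* for agent $i$ consists of an integer $q_i\ge0$ and a continuous map $\phi_i=(f_i,h_i)$ from $\mathbb R^{r_i}\times\mathbb R^{q_i}$ to $\mathbb R^n\times\mathbb R^{q_i}$. The agent updates its state and its memory $\xi_i\in\mathbb R^{q_i}$ by
$$\begin{aligned}x_i(t+1)&=x_i(t)-f_i(y_i(t),\xi_i(t)),\\ \xi_i(t+1)&=\xi_i(t)-h_i(y_i(t),\xi_i(t)).\end{aligned}\tag{2}$$
The rules *succeed* on $C$ if there is a constant $M$ such that, for every $(x(0),\xi(0))$, all the $x_i(t)$ converge to a common limit and $\limsup_t\|\xi(t)\|\le M$. The algorithms for directed graphs in [1] have the form (2), with linear $f_i$ and no memory.

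A *design* gives each agent a procedure for selecting its rule. The procedure reads matrices one at a time, choosing each arc in the light of the values already read, and then outputs a rule. It may depend on the pattern, on the agent's label, and on the family of weightings under consideration. The rule need not depend continuously, or even measurably, on the values read. Forming $y_i$ is not counted as reading. A party reads a matrix if one of its members does.

A design has *radius* $\rho$ if every arc an agent reads has an endpoint within distance $\rho$ of that agent, with arc directions ignored. This covers any set-up phase of $\rho$ rounds in which adjacent agents exchange unlimited messages in both directions. The knowledge assumed in [1] has radius $0$.

The questions addressed below are how many matrices a successful design must read, and how large its radius must be.

## III. A Sign Constraint

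Both lower bounds come from the fact that successful rules split the sign of $\Phi$ into one factor for each party.

**Proposition 1.** *Fix a minimal pattern. To each party $\mathcal A$ one can assign an integer $\delta_{\mathcal A}$, determined by the rules of its members alone, with the following property. If the rules succeed on $C$, then every $\delta_{\mathcal A}$ equals $\pm1$ and*
$$\operatorname{sgn}\Phi(C)=\prod_{\mathcal A}\delta_{\mathcal A}. \tag{3}$$

For a pattern with a leader and rules $f_i=B_iy_i$, this says that stability requires $\Phi(C)\prod_{i\ge2}\det B_i>0$, a condition of the kind due to Niederlinski [11]. In general, determinants are replaced by Brouwer degrees. Write $\deg(g,\Omega)$ for the degree of $g$ at $0$ on a bounded open set $\Omega$.

We use the mod $p$ theorem [15], [16]: if $F:\mathbb R^N\to\mathbb R^N$ is continuous, $p$ is prime, and a bounded open set $\Omega$ contains all fixed points of the iterate $F^p$, then
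$$\deg(I-F^p,\Omega)\equiv\deg(I-F,\Omega)\pmod p .$$
The following consequence is standard, and a proof is included for completeness.

**Lemma 1.** *Let $F:\mathbb R^N\to\mathbb R^N$ be continuous, with $\limsup_t\|F^t(z)\|\le M$ for all $z$. Then the fixed points of $F$ form a nonempty compact set, and $\deg(I-F,\Omega)=1$ for every bounded open $\Omega$ containing them.*

**Proof of Lemma 1:** All periodic points have norm at most $M$. Let $V$ be the open ball of radius $M+1$ about $0$. By continuity and compactness, there is a $\tau$ such that every orbit starting in $\bar V$ lies in $V$ at some time between $1$ and $\tau$. These orbits therefore stay in the compact set $K=\bigcup_{t=0}^{\tau}F^t(\bar V)$.

Let $\Omega$ be an open ball about $0$ containing $K$. Orbits starting in $\bar\Omega$ also meet $V$ within a bounded time. Thus $F^p(\bar\Omega)\subset K$ for all large $p$, and the homotopy $I-\theta F^p$, $0\le\theta\le1$, gives $\deg(I-F^p,\Omega)=1$. So $\deg(I-F,\Omega)$ is congruent to $1$ modulo every large prime, and hence equals $1$. In particular a fixed point exists. Excision gives the statement for other sets $\Omega$. ∎

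**Proof of Proposition 1:** A leader without memory may be given a dummy variable with $h_1(\xi_1)=\xi_1$, so that all the spaces below have positive dimension. Put
$$z_i=(y_i,\xi_i),\quad Z_i=\phi_i^{-1}(0),\quad z_{\mathcal D}=(y_1,\ldots,y_\kappa,\xi_1,\ldots,\xi_\kappa),$$
and let $Z_{\mathcal D}$ be the set of $z_{\mathcal D}$ with $z_i\in Z_i$ for all $i\le\kappa$. Since $r_1+\cdots+r_\kappa=n(\kappa-1)$, the map
$$\psi(z_{\mathcal D})=(f_2-f_1,\ldots,f_\kappa-f_1,h_1,\ldots,h_\kappa)$$
takes a Euclidean space to itself. So does $\phi_i$ for $i>\kappa$.

For $i>\kappa$, define $\delta_i=\deg(\phi_i,U_i)$, where $U_i$ is an open ball containing $Z_i$. Define $\delta_{\mathcal D}=\deg(\psi,U)$, where $U$ is a bounded open set containing $Z_{\mathcal D}$ whose closure contains no other zero of $\psi$. If the required set does not exist, use the value $0$. By excision, these integers do not depend on the sets chosen. They depend only on the rules of the agents concerned.

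Suppose now that the rules succeed on $C$. If $Rx^*=0$, adding $x^*$ to a trajectory gives another trajectory, so $x^*$ is a consensus. Hence $\hat R$ is nonsingular and $R$ is onto. The vector $z=(y,\xi)$ obeys an autonomous recursion $z(t+1)=F(z(t))$, in which
$$z-F(z)=\begin{bmatrix}\hat R&0\\0&I\end{bmatrix}\Psi(z),\qquad \Psi=(f_2-f_1,\ldots,f_m-f_1,h_1,\ldots,h_m).$$
Every $z$ arises from some initial state, so $F$ satisfies the hypothesis of Lemma 1.

At a fixed point of $F$ all the $f_i$ are equal, and the corresponding trajectory is $x_i(t)=x_i(0)-tf_1$. Convergence forces $f_1=0$. Thus $\Psi^{-1}(0)=\prod_iZ_i$. By Lemma 1, each $Z_i$ is nonempty and compact, and
$$\deg(\Psi,\Omega)=\operatorname{sgn}\Phi(C) \tag{4}$$
for every bounded open $\Omega\supset\prod_iZ_i$.

For $i>\kappa$, the vector $y_i$ occupies the same coordinate positions in $z$ as $f_i-f_1$ does in $\Psi$. We may therefore apply one permutation of coordinates to both domain and range, which preserves the degree, and write
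$$\Psi(z)=\Big(\psi(z_{\mathcal D}),\ \big(\phi_i(z_i)-(f_1(z_1),0)\big)_{i>\kappa}\Big).$$
Choose $\eta>0$ such that $\|\phi_i\|\ge\eta$ on $\partial U_i$ for all $i>\kappa$. Let $U$ be a finite union of open balls which covers $Z_{\mathcal D}$ and on whose closure $\|f_1\|<\eta$. Set $\Omega=U\times\prod_{i>\kappa}U_i$.

Let $\tilde\psi$ be any continuous map without zeros on $\partial U$, and let $\tilde\Psi$ be obtained from $\Psi$ by replacing $\psi$ with $\tilde\psi$. Multiplying the terms $(f_1,0)$ by $\theta\in[0,1]$ creates no zero on $\partial\Omega$. At $\theta=0$ the map is a product, so
$$\deg(\tilde\Psi,\Omega)=\deg(\tilde\psi,U)\prod_{i>\kappa}\delta_i. \tag{5}$$

There are such maps $\tilde\psi$ arbitrarily close to $\psi$ on $\bar U$. Indeed, a polynomial approximation of $\psi$ sends the null set $\partial U$ to a null set, and one can subtract a small constant lying outside that image. When $\tilde\psi$ is close enough to $\psi$, the left side of (5) equals (4). Hence $\delta_i=\pm1$ for all $i>\kappa$.

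It follows that $\phi_i$ attains every value of norm less than $\eta$, for each $i>\kappa$. Any zero of $\psi$ in $\bar U$ therefore extends to a zero of $\Psi$, and so lies in $Z_{\mathcal D}$. We may thus take $\tilde\psi=\psi$ in (5), which gives
$$\operatorname{sgn}\Phi(C)=\delta_{\mathcal D}\prod_{i>\kappa}\delta_i .$$
This proves (3) when $\kappa\ge2$.

When $\kappa=1$, we have $\psi=h_1$. Every zero of $h_1$ lies in $Z_1$, since otherwise the leader's state could drift forever. Lemma 1, applied to $\xi_1\mapsto\xi_1-h_1(\xi_1)$, then gives $\delta_{\mathcal D}=1$. ∎

A *cube* is a family of weightings $C^\omega$, $\omega\in\{0,1\}^N$, obtained by allowing two values for the matrix on each of $N\ge1$ arcs and fixing all the other matrices. Proposition 1 makes the parity argument for decision trees [13] available on a cube.

**Corollary 1.** *Consider a minimal pattern, a cube, and a design. Suppose that on each weighting of the cube, each party reads at most $d$ of the $N$ variable matrices. Then there is a polynomial $P$ over $\mathbb F_2$, of degree at most $d$, such that*
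$$\operatorname{sgn}\Phi(C^\omega)=(-1)^{P(\omega)}$$
*whenever the design succeeds on $C^\omega$. In particular, if $d<N$ and $\Phi$ is negative at an odd number of the weightings, the design fails on at least one of them.*

**Proof of Corollary 1:** Fix a party $\mathcal A$. If a weighting agrees with $C^\omega$ on all the arcs which $\mathcal A$ reads at $C^\omega$, the procedures of its members run identically on the two. The cube is thus partitioned into subcubes, each fixing at most $d$ coordinates, on which $\delta_{\mathcal A}$ is constant.

The indicator of such a subcube is a polynomial of degree at most $d$. Hence so is the indicator $P_{\mathcal A}$ of the set on which $\delta_{\mathcal A}=-1$. By (3), $P=\sum_{\mathcal A}P_{\mathcal A}$ has the stated property. Finally, a monomial of degree less than $N$ takes the value $1$ an even number of times, and the same is then true of any sum of such monomials. ∎

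## IV. Designs for Irreducible Patterns

For $X\subset\mathbf m$, let $r(X)$ be the sum of the $r_{ji}$ over the arcs with both ends in $X$. A minimal pattern with $m\ge3$ is *irreducible* if
$$r(X)<n(|X|-1)\qquad\text{whenever }2\le|X|<m. \tag{6}$$
In words, no proper subgroup of two or more agents exchanges enough scalars to be well-configured by itself. In particular, every $C_{ji}$ has a nonzero kernel.

**Theorem 1.** *Consider an irreducible minimal pattern and rules of the form (2).*

*(a) If a design succeeds on almost every weighting, then the set of weightings on which some party reads every matrix is not a null set.*

*(b) Let $c$ be any agent other than a leader. There is a design with linear rules which succeeds on almost every weighting, and in which no agent other than $c$ reads any matrix.*

**Example 1.** Let $k>n\ge2$. Arrange $k$ followers in a directed cycle whose arcs have $n-1$ rows each, and let a leader send one row to each follower. The pattern is minimal. The whole cycle spans $(n-1)k<n(k-1)$ rows. Any $j$ followers, $1\le j<k$, span at most $(n-1)(j-1)$ rows, and fewer than $nj$ rows together with the leader. So (6) holds. Reversing one of the leader's arcs gives a strongly connected irreducible pattern with $|\mathcal D|=2$. □

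**Example 2.** A directed cycle with $m\ge3$, all $r_i<n$ and $\sum_i(n-r_i)=n$ is irreducible, and here $\mathcal D=\mathbf m$. In the cycle algorithm of [1], each agent reads only its incoming matrix, so the single party $\mathcal D$ reads them all. Thus "party" cannot be replaced by "agent" in Theorem 1(a). □

The proof of the theorem rests on two facts about $\Phi$. In rigidity theory this polynomial is known as a pure condition, and its factorization was described by White and Whiteley [12]. The first fact belongs to their theory; we give a short direct proof.

**Lemma 2.** *For an irreducible minimal pattern, $\Phi$ is a nonzero irreducible polynomial.*

**Proof of Lemma 2:** Work over $\mathbb C$, and let $W$ be the dimension of the space of weightings. We have $\Phi(C)=0$ just when $Rx=0$ for some non-consensus $x$. Such an $x$ partitions the agents into $p\ge2$ classes $X_1,\ldots,X_p$ with equal states.

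Fix the partition. The states inducing it, taken modulo translation and scaling, form a nonempty Zariski open subset of a projective space of dimension $n(p-1)-1$. For each such state, $Rx=0$ imposes one nontrivial linear condition on each row of each matrix joining two classes. The number of these rows is
$$\mu=n(m-1)-\sum_{j=1}^p r(X_j)\ \ge\ n(p-1).$$
By (6), equality holds only if all the classes are singletons. The pairs $(x,C)$ form a vector bundle, and hence an irreducible variety, of dimension $W-1+n(p-1)-\mu$.

Projecting to $C$ and taking closures, we see that the zero set of $\Phi$ is a finite union of irreducible varieties. One has dimension at most $W-1$, and the others have dimension at most $W-2$. Thus $\Phi\ne0$. Every component of a hypersurface has dimension $W-1$, so the zero set is irreducible. Hence $\Phi$ is a constant multiple of a power of an irreducible polynomial. The exponent is one, because $\Phi$ is homogeneous of degree one in each row of each matrix. ∎

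**Lemma 3.** *Consider an irreducible minimal pattern with $N$ arcs. Every set of weightings whose complement is null contains a cube in which all $N$ matrices vary and on which $\Phi$ is negative exactly once.*

**Proof of Lemma 3:** For each arc $e$, choose an entry $t_e$ of its matrix such that $\Phi_e=\partial\Phi/\partial t_e$ is a nonzero polynomial. Put $Q=\prod_e\Phi_e$.

We first find a real weighting $C^*$ with $\Phi(C^*)=0$ and $Q(C^*)\ne0$. Let $t$ be one of the chosen entries, and write $\Phi=\alpha t+\beta$ with $\alpha$ and $\beta$ free of $t$. Division gives
$$\alpha^jQ=S\Phi+Q_0$$
for some $j\ge0$ and real polynomials $S$ and $Q_0$, with $Q_0$ free of $t$. The left side is a product of nonzero polynomials of smaller degree than $\Phi$. By Lemma 2 it is not divisible by $\Phi$, so $Q_0\ne0$. Choose real values of the other entries with $\alpha Q_0\ne0$, and set $t=-\beta/\alpha$. This defines $C^*$.

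For $\omega\in\{0,1\}^N$, obtain $C^\omega$ from $C^*$ by adding
$$\frac{\epsilon}{\Phi_e(C^*)}\Big(\omega_e-\frac1{2N}\Big)$$
to each $t_e$. With $|\omega|$ denoting the number of ones in $\omega$,
$$\Phi(C^\omega)=\epsilon\big(|\omega|-\tfrac12\big)+O(\epsilon^2).$$
For small $\epsilon>0$, this is negative at $\omega=0$ and positive elsewhere. A sufficiently small translation of the whole cube preserves these signs, and almost every translation moves all $2^N$ weightings into the given set. ∎

**Proof of Theorem 1:** (a) Suppose otherwise. Then on almost every weighting the design succeeds and no party reads all $N$ matrices. Lemma 3 gives a cube of such weightings on which $\Phi$ is negative exactly once. This contradicts Corollary 1 with $d=N-1$.

(b) We use the following theorem of Corfmat and Morse [5], in the form stated in [6, Section II]. Suppose a multi-channel linear system has no eigenvalue which persists under all decentralized static output feedbacks. Suppose also that the directed graph of its nonzero transfer matrices between channels is strongly connected. Then some decentralized static output feedback makes it controllable and observable through any prescribed channel.

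Fix a weighting with $\Phi\ne0$, which exists by Lemma 2. Let $R_i$ be the $i$th block column of $R$, and consider
$$y(t+1)=y(t)-\sum_iR_iw_i(t),$$
with one channel, having input $w_i$ and output $y_i$, for each agent other than a leader.

The only possible fixed eigenvalue is $1$. To exclude it, split $\{1,\ldots,n\}$ into disjoint sets $J_i$ of sizes $n-r_i$. Let the columns of $B_i$ be the unit vectors with indices outside $J_i$, and put $B=\operatorname{blockdiag}\{B_1,\ldots,B_m\}$. If $RBy=0$, all the vectors $B_iy_i$ are equal. Their common value vanishes on every $J_i$, so it is zero, and hence $y=0$. Thus $1$ is not an eigenvalue of $I-RB$.

The transfer matrix from channel $j$ to channel $i$ is nonzero whenever $(j,i)$ is an arc, since $C_{ji}\ne0$. If no arc enters a nonempty set $X$ of agents, then
$$r(X)=\sum_{i\in X}r_i\ge n|X|-n.$$
By (6), $X$ is either $\mathbf m$ or a leader alone. So $\mathbb N$ is strongly connected if there is no leader. If there is one, the same observation, applied to sets containing it, shows that the followers induce a strongly connected graph.

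The theorem therefore provides static gains which make the system controllable and observable through channel $c$. Freeze these gains. Controllability, observability and $\Phi\ne0$ then hold outside a proper algebraic set of weightings.

Every agent uses its frozen gain, and a leader stays still. Agent $c$ reads the weighting and adds an observer-based compensator which places all closed-loop eigenvalues at $0$. Then $y$ and the memory vanish after finitely many steps, after which $x$ is a constant consensus vector. ∎

With a leader, the parties are just the followers, and the two parts of the theorem match.

**Corollary 2.** *Consider an irreducible minimal pattern with a leader, and let each agent be permitted to read a prescribed set of matrices. A design with rules (2) which succeeds on almost every weighting exists if and only if some follower is permitted to read all the matrices.*

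## V. Designs for a Graph of Degree Three

The weightings in Lemma 3 are close to being ill-configured. In this section the obstruction is exhibited on a strongly connected system with simple entries and moderate conditioning.

### A. The System

Let $n=2$, $\ell\ge2$, $k=2\ell$ and $m=4\ell$. The agents are $u_1,\ldots,u_k$ and $v_1,\ldots,v_k$, with $u_0=u_k$ and $v_0=v_k$. Let $e_1,e_2$ be the unit vectors of $\mathbb R^2$. Put $(a_i,b_i)=(e_1,e_2)$ for even $i$, and $(a_i,b_i)=(e_2,e_1)$ for odd $i$. There are three kinds of arcs.

- *Path arcs.* For $1\le i<k$, the arc $(u_i,u_{i+1})$ has matrix $e_1'$ and the arc $(u_{i+1},u_i)$ has matrix $e_2'$.
- *Spokes.* For $1\le i<k$, the arc $(u_i,v_i)$ has matrix $b_i'$. The last spoke is $(v_k,u_k)$, with matrix $b_k'$.
- *Ring arcs.* For $1\le i\le k$, the arc $(v_{i-1},v_i)$ has matrix $(a_i+g_ib_i)'$.

Let $\mathcal F$ be the cube of weightings with $g_k=1$ and $g_i\in\{\frac12,2\}$ for $i<k$. Let $\mathcal F_0\subset\mathcal F$ be the cube in which, in addition, $g_i=\frac12$ for all even $i<k$.

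The graph is strongly connected. Its underlying simple graph has maximum degree three and diameter $m/4+1$. There are $2(m-1)$ arcs, each with one row, and the pattern is minimal with $\mathcal D=\{u_1,v_k\}$.

### B. Time-Invariant Rules

**Theorem 2.** *Every weighting in $\mathcal F$ is well-configured. For rules of the form (2), the following hold.*

*(a) There is a design of radius $m/4-1$, with memoryless linear rules, which succeeds on all of $\mathcal F$.*

*(b) Every design of smaller radius fails on some member of $\mathcal F_0$. On $\mathcal F_0$, the least nonzero singular value of $R$ is at least $1/(47m)$.*

*(c) A design in which each agent reads at most $d$ matrices succeeds on at most a fraction*
$$\frac12+\frac{2d}{\sqrt{m/2-1}}$$
*of $\mathcal F$. The fraction $\frac12$ is attainable with $d=0$.*

Already for eight agents, part (b) rules out every design based on the knowledge assumed in [1]. The proof uses three lemmas. Throughout, $G=g_1g_2\cdots g_k$. This is an odd power of $2$, so $G\ne1$.

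**Lemma 4.** *On $\mathcal F$, $\Phi=\pm(1-G)$, with a sign independent of the weighting. On $\mathcal F_0$, the distance from any $x$ to the consensus subspace is at most $47m\|Rx\|_2$.*

**Proof of Lemma 4:** Put $\Delta_i=x_{u_{i+1}}-x_{u_i}$ for $1\le i<k$, and write
$$x_{v_i}=x_{u_i}+\alpha_ia_i+\beta_ib_i.$$
The quantities $\Delta_i,\beta_i,\alpha_i$ are coordinates for $x$ modulo translation, and their definition does not involve the weighting. Up to sign, the entries of $y$ on the path arcs and spokes are the entries of the $\Delta_i$ and the numbers $\beta_i$. Since $a_{i-1}=b_i$ and $b_{i-1}=a_i$, the entry on the $i$th ring arc is
$$\sigma_i=\alpha_i-g_i\alpha_{i-1}+g_i\beta_i-\beta_{i-1}+(a_i+g_ib_i)'(x_{u_i}-x_{u_{i-1}}). \tag{7}$$
In these coordinates $\hat R$ is block triangular. Apart from signed permutations, its only diagonal block is the cyclic map $\alpha\mapsto\nu$ given by $\nu_i=\alpha_i-g_i\alpha_{i-1}$, whose determinant is $1-G$. The change of coordinates has determinant $\pm1$. This proves the first claim.

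From (7) and $x_{u_1}-x_{u_k}=-\sum_i\Delta_i$, we get $\|\nu\|_1\le4\|y\|_1$. With indices taken modulo $k$,
$$(1-G)\alpha_i=\nu_i+\sum_{j=1}^{k-1}g_ig_{i-1}\cdots g_{i-j+1}\,\nu_{i-j}.$$
On $\mathcal F_0$, each of these products is at most $4$, and $|1-G|\ge\frac12$. Thus $|\alpha_i|\le32\|y\|_1$, and every agent's state is within $33\|y\|_1$ of $x_{u_1}$. The distance to the consensus subspace is therefore at most $33\sqrt m\,\sqrt{2m}\,\|y\|_2\le47m\|y\|_2$. ∎

Consider next the following memoryless rules, which depend on one real parameter $\gamma$. For each incoming path arc or spoke $(j,i)$, agent $i$ subtracts $C_{ji}'C_{ji}(x_i-x_j)$ from its state, thereby copying one coordinate from agent $j$. In addition, $v_i$ subtracts $\sigma_ia_i$ for $i\ge2$, and $v_1$ subtracts $\gamma\sigma_1a_1$.

**Lemma 5.** *For all sufficiently small $\epsilon>0$, these rules succeed on every member of $\mathcal F$ when $\gamma=\epsilon\operatorname{sgn}(1-G)$.*

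**Proof of Lemma 5:** The first coordinate of $x_{u_1}$ and the second coordinate of $x_{v_k}$ never change, and they are copied along the path and the spokes. After finitely many steps, all the $x_{u_i}$ equal one constant vector and all the $\beta_i$ vanish. From then on, by (7),
$$\begin{aligned}\alpha_1(t+1)&=(1-\gamma)\alpha_1(t)+\gamma g_1\alpha_k(t),\\ \alpha_i(t+1)&=g_i\alpha_{i-1}(t),\qquad 2\le i\le k.\end{aligned}\tag{8}$$
The characteristic polynomial of (8) is $\lambda^{k-1}(\lambda-1+\gamma)-\gamma G$. For small $\gamma$, it has $k-1$ roots near $0$ and one root equal to $1-\gamma(1-G)+O(\gamma^2)$. So (8) is stable for the stated $\gamma$ when $\epsilon$ is small. One bound on $\epsilon$ serves the whole finite family. ∎

The last lemma is due to Smolensky [14]. His short argument is reproduced to fix the constant.

**Lemma 6.** *Let $N$ be odd. A polynomial $P$ over $\mathbb F_2$ of degree at most $D$ agrees with the majority function on at most a fraction $\frac12+D/\sqrt N$ of $\{0,1\}^N$.*

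**Proof of Lemma 6:** On the set $|\omega|<N/2$, any $\mathbb F_2$-valued function equals a polynomial of degree at most $(N-1)/2$, since longer multilinear monomials vanish there. By symmetry, the same holds on the set $|\omega|>N/2$. So every function on $\{0,1\}^N$ has the form $P_0+P_1\cdot\mathrm{Maj}$, with $P_0$ and $P_1$ of degree at most $(N-1)/2$.

On the set $S$ where $P=\mathrm{Maj}$, every function is consequently a polynomial of degree at most $(N-1)/2+D$. Counting multilinear monomials gives
$$|S|\le2^{N-1}+D\binom{N}{(N+1)/2}\le2^N\Big(\frac12+\frac D{\sqrt N}\Big).\qquad∎$$

**Proof of Theorem 2:** Well-configuration and the singular value bound follow from Lemma 4.

(a) Every ring arc has an endpoint within distance $\ell-1$ of $v_1$. This agent can therefore compute $G$, and Lemma 5 applies.

(b) In $\mathcal F_0$, the variable matrices are those on the $\ell$ ring arcs of odd index. If all the corresponding $g_i$ equal $2$, then $G=2$. Otherwise $G\le\frac12$. By Lemma 4, $\Phi$ is negative at either $1$ or $2^\ell-1$ members of $\mathcal F_0$.

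Suppose the radius is at most $\ell-2$. An arc changes the index by at most one modulo $k$, and a spoke does not change it. The ring vertices within reach of $u_i$ or $v_i$ thus have indices within $\ell-2$ of $i$. Those within reach of $u_1$ have indices within $\ell-3$ of $1$, and hence within $\ell-2$ of $k$.

So for every party, including $\mathcal D$, there are three consecutive ring vertices beyond the reach of all its members. One of the two arcs joining them has odd index, and the party never reads its matrix. Corollary 1 shows that the design fails on some member of $\mathcal F_0$.

(c) On $\mathcal F$, we have $G>1$ just when a majority of $g_1,\ldots,g_{k-1}$ equal $2$. Each party reads at most $2d$ matrices. By Corollary 1 and Lemma 4, some polynomial of degree at most $2d$ agrees with this majority function wherever the design succeeds. Lemma 6, with $N=k-1$ and $D=2d$, gives the bound. Finally, the fixed choice $\gamma=\epsilon$ succeeds on the half of $\mathcal F$ where $G<1$. ∎

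### C. A Periodic Rule

The restrictions on the rules are needed. In the rules above, let $\gamma(t)=(-1)^j\epsilon$ when $t=jk$, and let $\gamma(t)=0$ at all other times. Once (8) is in force, $\alpha_1$ is held long enough between updates to propagate around the ring. Each later update therefore multiplies $\alpha_1$ by $1-\gamma(t)(1-G)$. Two successive updates multiply it by $1-\epsilon^2(1-G)^2$, which lies in $(0,1)$ for small $\epsilon$.

These rules reach a consensus on all of $\mathcal F$ without reading any matrix. The use of time variation to overcome limitations of decentralized control goes back to [17].

The clock can also be kept in memory, either by a discontinuous counter or by a continuous one with a prescribed initial value. Hence Theorem 2(b) becomes false if any one of time invariance, continuity, and arbitrary initialization is dropped.

## VI. Conclusion

Limiting the information exchanged by agents can make the design of a consensus algorithm a global problem. Within the class (2), the cycle algorithm of [1] has no locally designed extension to all strongly connected graphs, even if attention is confined to systems on which memoryless linear rules exist. For irreducible minimal patterns with a leader, one fully informed follower is both necessary and sufficient for success on almost every weighting. This contrasts with symmetric matrix-weighted consensus [1], [3], where both ends of an arc observe the same disagreement and a gradient rule can be chosen locally.

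Two questions remain. Proposition 1 relies on minimality, and we do not know how many additional scalars must be transmitted before a local time-invariant design becomes possible. For patterns without a leader, Theorem 1 leaves undecided when the agents in $\mathcal D$ can succeed by dividing the matrices among themselves, as they do on a directed cycle.
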